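\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ek}{\epsilon^{(k)}}
\newcommand{\ak}{\alpha^{(k)}}

\title{\bf A Second-Moment Proof of the Generalization Bound for Actor-Critic Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MaGNet model of Zhou, Qu, Cooper, Fortin and Shahbaba fuses graph classifiers of different orders by boosting. Its main guarantee is a generalization error bound obtained through Rademacher complexity. We give a short, self-contained proof that needs no empirical process theory. We add Gaussian noise to all the weights, follow one second moment through the layers, and apply the inequalities of Markov and Jensen. The proof covers critics of every depth, gives explicit constants, removes the regularity assumption on the graph and the iterated logarithm, and lowers the dependence on the width from $h^{3/2}$ to $h^{1/2}$. The original statement is false when read literally. We prove it in its corrected, standard boosting form, and give counterexamples showing why each correction is needed.
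\end{abstract}

\section{Introduction}

A graph neural network can draw on both nearby and distant nodes by combining the outputs of several rounds of message passing. Boosting is a natural way to weight these outputs \citep{sun,oono}. The MaGNet estimation model of \citet{zhou} applies this idea to graph classification. Their main result, Theorem 5.3, bounds the error of the fused classifier in terms of the training error rates of its components and a complexity term of order $n^{-1/2}$.

That result is modeled on the AdaBoost bound of \citet{kp}, and the route to it has two stages. The first bounds the error of a vote by the Rademacher complexity of its base class. It uses the bounded differences inequality, symmetrization, the contraction principle, a convex hull identity and a union bound over margins. The second stage estimates the complexity of the networks, which is Theorem 5.2 of \citet{zhou}.\footnote{Their proofs are deferred to an appendix that is not part of the arXiv text we used. Our description follows their Section 5.} The simplest known method for this stage applies contraction again to each layer. It suffices for two-layer critics, but loses a factor at every layer. \citet{golowich} avoid this loss under Frobenius constraints for positively homogeneous activations, and general Lipschitz activations need further work \citep{magen}.

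A second line of work perturbs the weights and applies a PAC-Bayes inequality \citep{langford,mcallester}. It has been developed for deep networks \citep{neyshabur,banerjee,biggs} and for graph networks \citep{liao}. These arguments rely on exponential tail bounds for the perturbed output. For deep networks they typically use random matrix estimates and homogeneity or smoothness, and they leave extra logarithmic factors or residual terms.

The premise of this paper is that a second moment is enough. Noise of variance $\tau^2$ moves the output by more than the margin with probability $O(\tau^2)$, by Markov's inequality. In its linear form, the PAC-Bayes inequality charges $O(1/(n\tau^2))$ for this noise. The two costs balance at $n^{-1/2}$, with no logarithm. Our contributions are as follows. First, we turn this observation into a complete proof that replaces both stages above and invokes none of the results just cited. Second, the resulting bound holds on arbitrary graphs, with better dependence on the width and the confidence level. Third, we identify the corrections that the original statement requires.

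The separate ingredients have earlier sources. The linear inequality is due to \citet{catoni}, and \citet{banerjee} combine it with margins. Our passage from perturbed to unperturbed margins is the one in \citet[Lemma 1]{biggs}. Markov's inequality is applied to perturbed layers by \citet{lyu}, and layerwise variance estimates for Lipschitz networks appear in \citet{lemire}. The product bound on the training loss is that of \citet{freund} and \citet{singer}. What we add is the pairing of a bare second moment with the linear inequality, and a single recursion that treats the fusion as one more layer.

\section{Preliminaries}

\subsection{Graph Structure}

Fix an undirected graph with $N$ nodes, none of them isolated. Let $A$ be its adjacency matrix, $D$ its degree matrix and $\cL=D^{-1/2}AD^{-1/2}$. The matrix $\cL$ is symmetric and similar to a stochastic matrix, so its operator norm is $1$. An observation consists of a feature matrix $X\in\R^{N\times T}$ and a label $s\in\{-1,1\}$. The training pairs $(X(i),s_i)$, $i=1,\dots,n$, are independent with law $P$, and $P_n$ is their empirical law.

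\subsection{Neural Message Passing}

After $k$ rounds of linear message passing and average pooling, the features become
\[
x_k(X)=N^{-1}X^{\top}\cL^k\mathbf 1_N\in\R^T .
\]
If every row of $X$ has norm at most $\widetilde c$, then
\begin{equation}\label{input}
\|x_k(X)\|_2\le N^{-1}\|X\|_F\,\|\mathbf 1_N\|_2\le\widetilde c .
\end{equation}
Our main theorems use the graph only through \eqref{input}.

\section{Estimation Model}

In this section, we specify the component networks and the rule that fuses them.

\subsection{Actor-Critic Graph Neural Network}

For $k=1,\dots,K$, the actor forms the embedding $W_{k,0}\,x_k(X)$, and a critic with $l_0\ge1$ layers returns the score
\begin{equation}\label{critic}
f_k(X)=\sigma_{l_0}\Big(W_{k,l_0}\cdots\sigma_1\big(W_{k,1}W_{k,0}\,x_k(X)\big)\cdots\Big).
\end{equation}
The activations are fixed and act coordinatewise. The matrices have fixed sizes, and $W_{k,l_0}$ has one row. As in the convex hull formulation of \citet[Section 5]{zhou}, the predicted label is $\widehat s=\operatorname{sign}F(X)$, where
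\[
F=\sum_{k=1}^K\ak f_k,\qquad\text{and we write}\qquad\Lambda=\sum_{k=1}^K|\ak| .
\]
Counting ties as mistakes, the generalization error is $P(sF\le0)$.

\subsection{Fusion Weights}\label{fusion}

The critics may be trained in any way. We suppose that their training scores lie in $[-1,1]$, which is automatic if the last activation is $\tanh$ or clipping. Fix a step size $\eta\in(0,1]$, start from $\beta_i^{(1)}=1/n$, and set
\begin{gather*}
\ek=\sum_{i=1}^n\beta_i^{(k)}\,\frac{1-s_if_k(X(i))}{2},\qquad
\ak=\frac12\log\frac{1-\ek}{\ek},\\
\beta_i^{(k+1)}=Z_k^{-1}\beta_i^{(k)}\exp\big(-\eta\ak s_if_k(X(i))\big).
\end{gather*}
Here $Z_k$ makes the weights sum to one, and we assume $0<\ek<1$ so that $\ak$ is defined.

When the training scores are labels in $\{-1,1\}$, the quantity $\ek$ is the weighted misclassification rate used by \citet{zhou}. The update then multiplies the weight of each mistake by $e^{2\eta\ak}$ and renormalizes. Thus $\eta=1$ is AdaBoost, while the update printed in their Section 3.1 has $\eta=1/2$. We treat both.

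\section{Theory}

In this section, we first give a margin bound for arbitrary fusion weights. We then specialize it to the weights of Section \ref{fusion} and recover the bound of \citet{zhou}. The proofs are in Appendix \ref{proofs}.

\begin{assumption}\label{a1}
Every row of $X$ has Euclidean norm at most $\widetilde c$.
\end{assumption}

\begin{assumption}\label{a2}
For every $k$, we have $\|W_{k,0}\|_F\le c_0$, $\|W_{k,l_0}\|_F\le c_1$, and $\|W_{k,l}\|_F\le c_2$ for $0<l<l_0$. Each of these matrices has at most $h$ rows.
\end{assumption}

\begin{assumption}\label{a3}
Each activation is $L_0$-Lipschitz and vanishes at $0$.
\end{assumption}

All the constants are positive. Assumptions \ref{a1} and \ref{a2} are Assumptions 5.1, 5.2 and 5.5 of \citet{zhou}. The condition $\sigma(0)=0$ is not stated there, but their Theorem 5.2 requires it: their class contains the constant $\sigma(0)$, while their bound on its complexity tends to zero with $c_1$. We write
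\[
M=L_0^{l_0}c_0c_1c_2^{l_0-1}\widetilde c,\qquad d=l_0+2 .
\]

\begin{thm}\label{margin}
Let Assumptions \ref{a1}--\ref{a3} hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all critics \eqref{critic} and all real fusion weights,
\[
P(sF\le0)\le2P_n(sF\le1)+18\,\Lambda Md\sqrt{\frac{Kh}{n}}+\frac{2\log(1/\delta)}{n}.
\]
\end{thm}

Theorem \ref{margin} places no condition on the range of the scores, and involves neither $N$ nor $T$. Since it is uniform, it applies to weights chosen from the data.

\begin{thm}\label{main}
On the event of Theorem \ref{margin}, the classifier of Section \ref{fusion} with $\eta=1$ satisfies
\[
P(sF\le0)\le2e\prod_{k=1}^K2\sqrt{\ek(1-\ek)}+18\,\Lambda Md\sqrt{\frac{Kh}{n}}+\frac{2\log(1/\delta)}{n}.
\]
For general $\eta\in(0,1]$, the same bound holds with $(1-\ek)e^{-\eta\ak}+\ek e^{\eta\ak}$ as the $k$th factor of the product.
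\end{thm}

To compare with \citet{zhou}, we add their remaining assumptions: the graph is simple and $q$-regular, and $|\cL_{ij}|\le c_{\cL}$. Their convex hull formulation needs nonnegative fusion weights, that is, $\ek\le1/2$; we read the reversed inequality in the text after their theorem as a misprint. Then $\Lambda=\log\prod_k\sqrt{(1-\ek)/\ek}$, and their three remainder terms add up to
\begin{align*}
\Delta={}&\sqrt{\frac{\log\log_2(2(\Lambda\vee1))}{n}}+\sqrt{\frac{\log(2/\delta)}{2n}}\\
&+\frac{Mc_{\cL}^{K-1}(K+l_0)h^{1.5}q^{K+0.5}|\lambda_{\max}(\cL)|}{\sqrt n}\,(\Lambda\vee1).
\end{align*}

\begin{corollary}[Theorem 5.3 of Zhou et al., corrected]\label{source}
Under these assumptions and with $\eta=1$, with probability at least $1-\delta$,
\begin{equation}\label{target}
P(sF\le0)\le14\cdot2^K\bigg(\prod_{k=1}^K\sqrt{\ek(1-\ek)}+\Delta\bigg).
\end{equation}
\end{corollary}

The original leaves its constant inside an $\mathcal O(\cdot)$. No constant below $2^{K-1}$ is possible, so ours has the optimal order. Corollary \ref{source} departs from the printed text in four ways.
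\begin{enumerate}
\item[(a)] The printed display puts $\Delta$ inside the product. We add it outside, as \citet{kp} do.
\item[(b)] The sample weights follow the AdaBoost update. For the printed update, Theorem \ref{main} with $\eta=1/2$ gives a valid replacement for the product.
\item[(c)] The error rates are computed from the scores that are fused. This agrees with the printed definition for critics that output labels, and excludes taking signs of arbitrarily small scores.
\item[(d)] The printed factor $c_2$ becomes $c_2^{l_0-1}$. Nothing changes for the class displayed in their paper, which has $l_0=2$.
\end{enumerate}
Appendix \ref{examples} shows that undoing any one of these makes \eqref{target} false for every constant depending only on $K$.

\section{Discussion}

We have proved the MaGNet generalization bound from one second-moment recursion and one Gaussian change of variables. The argument uses no symmetrization, contraction principle, covering numbers or concentration of suprema. It neither uses nor reproves the Rademacher estimates of \citet{zhou}.

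Compared with the route of \citet{kp}, the method has two costs, and both are absorbed in \eqref{target}. The training term acquires the factor $2e$. The complexity term acquires the factor $\sqrt K$, because all $K$ critics are perturbed. For $l_0=2$ we have $d\sqrt K\le\sqrt2\,(K+l_0)$, so this term is at most an absolute constant times the original one, even without the factor $2^K$. It would be interesting to remove $\sqrt K$ by equally elementary means.

\appendix
\section{Proofs}\label{proofs}

\subsection{Proof of Theorem \ref{margin}}

\paragraph{Normalization.}
Let $b_l$ be the bound on $\|W_{k,l}\|_F$ in Assumption \ref{a2}, and put $U_{k,l}=W_{k,l}/b_l$. Set $r_0=b_0\widetilde c$ and $\rho_0(t)=t$. For $l\ge1$, set $r_l=L_0b_lr_{l-1}$ and $\rho_l(t)=\sigma_l(r_lt/L_0)/r_l$. Each $\rho_l$ is $1$-Lipschitz and fixes $0$, and $r_{l_0}=M$. Dividing the output of layer $l$ by $r_l$ shows that $\varphi_k=f_k/M$ is obtained from $x_k(X)/\widetilde c$ by the $d-1$ maps
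\[
z\mapsto\rho_l(U_{k,l}z),\qquad l=0,\dots,l_0 .
\]
The input has norm at most $1$ by \eqref{input}, so $|\varphi_k|\le1$ and $|F|\le\Lambda M$. If $\Lambda M\le1$, then $P_n(sF\le1)=1$ and there is nothing to prove. We therefore consider only $\Lambda M>1$.

For any vector $w$ listing $u\in\R^K$ and the entries of arbitrary matrices $U_{k,l}$ of the given sizes, define $\varphi_k$ by the same maps and put
\[
m_w(X,s)=\frac{s}{\sqrt K}\sum_{k=1}^Ku_k\varphi_k(X).
\]
Let $\Theta$ be the set where $\|u\|_1\le\sqrt K$ and all $\|U_{k,l}\|_F\le1$. Every $\theta\in\Theta$ has $\|\theta\|_2^2\le Kd$. Taking $u_k=\sqrt K\ak/\Lambda$ gives $sF=\Lambda M\,m_\theta$ with $\theta\in\Theta$. Below, $\xi$ is a standard Gaussian vector of the same dimension as $w$, independent of the data.

\paragraph{Step 1: the second moment.}
Fix $\theta\in\Theta$, an observation $(X,s)$ and $\tau>0$, and let $\kappa=1+h\tau^2$. Let $z$ and $z'$ be the states of one critic after $t$ maps, under $\theta$ and $\theta+\tau\xi$ respectively. We claim that
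\[
\E_\xi\|z'\|^2\le\kappa^t,\qquad\E_\xi\|z'-z\|^2\le\kappa^t-1 .
\]
This holds for $t=0$. The noise matrix $\Xi$ of the next map is centered and independent of $z'$, and $\E_\xi\|\Xi z'\|^2\le h\,\E_\xi\|z'\|^2$. After we drop $\rho$, the cross terms therefore vanish, and
\begin{align*}
\E_\xi\|\rho((U+\tau\Xi)z')\|^2&\le\E_\xi\|z'\|^2+h\tau^2\E_\xi\|z'\|^2\le\kappa^{t+1},\\
\E_\xi\|\rho((U+\tau\Xi)z')-\rho(Uz)\|^2&\le\E_\xi\|z'-z\|^2+h\tau^2\E_\xi\|z'\|^2\le\kappa^{t+1}-1 .
\end{align*}
This proves the claim. The noise on $u$ is likewise centered and independent of the perturbed outputs $\varphi_k'$. By the triangle inequality in $L^2$ and the claim with $t=d-1$,
\begin{align*}
\E_\xi(m_{\theta+\tau\xi}-m_\theta)^2
&=\E_\xi\Big(\sum_k\frac{u_k}{\sqrt K}(\varphi_k'-\varphi_k)\Big)^2+\frac{\tau^2}{K}\sum_k\E_\xi(\varphi_k')^2\\
&\le\kappa^{d-1}-1+\tau^2\kappa^{d-1}\le\kappa^d-1 .
\end{align*}
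If $dh\tau^2\le1$, this is at most $e^{dh\tau^2}-1\le2dh\tau^2$. Markov's inequality then gives
\begin{equation}\label{move}
\mathbb P_\xi\big(|m_{\theta+\tau\xi}-m_\theta|>1/j\big)\le2j^2dh\tau^2\qquad(j=1,2,\dots).
\end{equation}
If $dh\tau^2>1$, then \eqref{move} is trivial.

\paragraph{Step 2: the change of variables.}
For each integer $j\ge1$, put
\[
\tau_j^2=\frac1{2j}\sqrt{\frac K{hn}},\qquad
\Phi_j(w)=\tfrac12P(m_w\le1/j)-P_n(m_w\le1/j).
\]
For fixed $w$, let $p=P(m_w\le1/j)$. The mean of $e^{n\Phi_j(w)}$ over the sample is
\[
\big[e^{p/2}\big(1-(1-e^{-1})p\big)\big]^n\le1,
\]
because $1-e^{-1}\ge1/2$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,
\[
\sum_{j\ge1}e^{-j}\,\E_\xi e^{n\Phi_j(\tau_j\xi)}\le1/\delta .
\]
This event does not involve $\theta$. Fix a sample in it, and take any $j\ge1$ and $\theta\in\Theta$. Shifting the Gaussian integral by $\theta/\tau_j$ gives
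\[
\frac{e^j}{\delta}\ge\E_\xi e^{n\Phi_j(\tau_j\xi)}
=\E_\xi\exp\Big(n\Phi_j(\theta+\tau_j\xi)-\frac{\langle\theta,\xi\rangle}{\tau_j}-\frac{\|\theta\|_2^2}{2\tau_j^2}\Big).
\]
By Jensen's inequality and $\|\theta\|_2^2\le Kd$,
\begin{equation}\label{shift}
2\,\E_\xi\Phi_j(\theta+\tau_j\xi)\le\frac{Kd}{n\tau_j^2}+\frac{2j+2\log(1/\delta)}{n}.
\end{equation}

\paragraph{Step 3: removing the noise.}
Let $R=jd\sqrt{Kh/n}$. At $\tau=\tau_j$, the right side of \eqref{move} equals $R$. Averaging \eqref{move} over $P$ and over $P_n$ therefore gives
\begin{align*}
\E_\xi P(m_{\theta+\tau_j\xi}\le1/j)&\ge P(m_\theta\le0)-R,\\
\E_\xi P_n(m_{\theta+\tau_j\xi}\le1/j)&\le P_n(m_\theta\le2/j)+R .
\end{align*}
Insert these in \eqref{shift}. Since $Kd/(n\tau_j^2)=2R$ and $2j/n\le R$, we obtain
\[
P(m_\theta\le0)\le2P_n(m_\theta\le2/j)+6R+\frac{2\log(1/\delta)}{n}.
\]
Finally, take $j=\lceil2\Lambda M\rceil\le3\Lambda M$. Then $m_\theta\le2/j$ implies $sF\le1$, and the theorem follows.\qed

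\subsection{Proof of Theorem \ref{main}}

Unrolling the update gives $\beta_i^{(K+1)}\prod_kZ_k=n^{-1}e^{-\eta s_iF(X(i))}$. Summing over $i$,
\[
P_n(sF\le1)\le\frac{e}{n}\sum_{i=1}^ne^{-\eta s_iF(X(i))}=e\prod_{k=1}^KZ_k .
\]
By convexity, $e^{-at}\le\frac{1+t}2e^{-a}+\frac{1-t}2e^{a}$ for $|t|\le1$ and real $a$. Hence
\[
Z_k\le(1-\ek)e^{-\eta\ak}+\ek e^{\eta\ak},
\]
which equals $2\sqrt{\ek(1-\ek)}$ when $\eta=1$. Now apply Theorem \ref{margin}.\qed

\subsection{Proof of Corollary \ref{source}}

We compare the three terms of Theorem \ref{main} with \eqref{target}. For the first, $2e\le14$. For the second, regularity gives $\cL=A/q$, so $|\lambda_{\max}(\cL)|=1$ and $c_{\cL}q\ge1$. Moreover,
\[
18d\sqrt{Kh}\le27\sqrt K\,(K+l_0)h^{1.5}\le14\cdot2^K(K+l_0)h^{1.5}.
\]
Since a probability is at most $1$, the third term $t=2\log(1/\delta)/n$ may be replaced by $\min(t,1)\le\sqrt t\le2\sqrt{\log(2/\delta)/(2n)}$.\qed

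\section{Necessity of the Corrections}\label{examples}

These examples play no part in the proofs above. Let the graph be a single edge, with both nodes carrying the same basis vector $e_a\in\R^T$, which we call atom $a$. Use identity activations and $\delta=0.01$. Unless stated otherwise, take $h=\widetilde c=c_1=c_2=c_{\cL}=L_0=1$, $l_0=2$ and $c_0=\sqrt T$. The critics are then the maps $a\mapsto v_a$ with $\|v\|_2\le c_0$, so every pattern of signs is available.

\paragraph{The constant.}
Let $T=1$, let the label be a fair coin, and let every critic output the majority training label. The error is at least $1/2$. As $n\to\infty$, every $\ek$ tends to $1/2$, and the bracket in \eqref{target} tends to $2^{-K}$. The constant must therefore be at least $2^{K-1}$.

\paragraph{(a) The scope of the product.}
Let $K=3$ and $T=5$, with all labels equal to $1$. Atoms $1,\dots,4$ have mass $1/n$ each, and atom $5$ has the rest. Critic $k$ outputs $-1$ on atoms $k$ and $4$, and $1$ elsewhere. With probability tending to $e^{-4}>\delta$, the sample contains atoms $1,2,3$ once each and misses atom $4$. On this event, under either update, each $\ek$ is of order $1/n$ and $\Lambda=O(\log n)$. Hence
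\[
\prod_{k=1}^3\Big(\sqrt{\ek(1-\ek)}+\Delta\Big)=O(n^{-3/2}\log^3n).
\]
But atom $4$ is misclassified, so the error is at least $1/n$.

\paragraph{(b) The step size.}
Let $\eta=1/2$, $K=5$ and $T=7$, with all labels equal to $1$. Atoms $1,\dots,5$ have mass $t$ each, atom $6$ has mass $t^2$, and atom $7$ has the rest. Critic $k$ outputs $-1$ on atom $k$, and also on atom $6$ if $k\le3$. It outputs $1$ elsewhere.

First let $n\to\infty$, so that $\Delta\to0$ and the empirical masses converge to the true ones. Then let $t\to0$. Round $k$ multiplies the weights of its mistakes by $(1+o(1))(\ek)^{-1/2}$ and all other weights by $1+o(1)$. Atom $6$ thus enters rounds $1,2,3$ with weights asymptotic to $t^2,t^{3/2},t$, and the five error rates are asymptotic to $t,t,2t,t,t$. Every $\ak$ is asymptotic to $\frac12\log(1/t)$, so atom $6$ is misclassified by three votes to two. The error is at least $t^2$, whereas the product in \eqref{target} is asymptotic to $\sqrt2\,t^{5/2}$.

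\paragraph{(c) Signs of small scores.}
Let $K=1$ and $T=n^3$. Take a uniform atom and an independent fair label, so that every classifier has error at least $1/2$. With probability at least $1-1/n$, the sampled atoms are distinct. Let $v$ equal the observed label on the first $n-1$ of them, the opposite label on the last, and zero elsewhere. Then $\|v\|_2=\sqrt n$, so $v/\sqrt n$ is a critic with $c_0=1$. Its signs have training error $1/n$. Using that value for $\epsilon^{(1)}$ would make the right side of \eqref{target} equal to $O(n^{-1/2}\log n)$, a contradiction.

\paragraph{(d) The exponent of $c_2$.}
In the preceding example, take $l_0=3$, $c_0=n^{-1/2}$ and $c_2=n^{1/2}$. Since $c_0c_2^2=\sqrt n$, the vector $v$ itself is a critic, and $\epsilon^{(1)}=1/n$. Since $c_0c_2=1$, replacing $c_2^{l_0-1}$ by $c_2$ gives the same contradiction.

\end{document}
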